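# On-line randomness and the limits of Kučera–Gács coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-line Martin-Löf randomness, introduced by Chernov, Shen, Vereshchagin and Vovk, inherits many properties of the classical notion. We show that the Kučera–Gács theorem is not among them, and we measure the failure. Let the $m$th bit of a sequence $x$ be announced just before toss number $m+g(m)$ of a fair coin, where $g\ge0$ is computable and non-decreasing, and let $G(n)=\sum_{m\le n}2^{-g(m)}$. If $G$ is unbounded, there is an $x$ such that every on-line random sequence of tosses, even when used as an unrestricted oracle, misses at least $(1-o(1))\log G(n)$ bits of the $n$-bit prefix of $x$ for infinitely many $n$. This bound is asymptotically optimal. In particular, every $x$ is computable from some on-line random tosses if and only if $\sum 2^{-g(m)}<\infty$. If we restrict $x$ to sequences that are random with respect to computable measures, the condition becomes $\sum 4^{-g(m)}<\infty$.

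## 1 On-line coding

Every morning a newspaper prints the next bit of some infinite text, and every afternoon a referee tosses a coin. An archivist later discovers that the whole text can be computed from the record of the tosses. Does this prove that the referee cheated? Not always: the newspaper may simply report yesterday's toss. But are there texts for which no innocent explanation exists?

The framework for such questions was introduced by Chernov, Shen, Vereshchagin and Vovk [7]. They consider sequences $X_1,b_1,X_2,b_2,\ldots$, where the $b_i$ are tosses of a coin (here always fair) and the strings $X_i$ are chosen by an environment that sees the earlier tosses. The *upper probability* of an event that depends on finitely many rounds is the supremum of its probabilities over the deterministic strategies of the environment. Using upper probability instead of measure in Martin-Löf's definition, one gets *on-line effectively null sets*. There is a largest such set [7, Theorem 6], and outside it the bits $b_i$ are called *on-line ML-random*.

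We allow the newspaper to fall behind.

**Definition.** A *delay* is a computable non-decreasing function $g\colon\{1,2,\ldots\}\to\{0,1,\ldots\}$. For a binary sequence $x$, let $X_{m+g(m)}=x_m$, and let all other $X_i$ be empty. A binary sequence $b$ is *on-line random for $x$* (with delay $g$) if its bits are on-line ML-random in $X_1,b_1,X_2,b_2,\ldots$.

We fix a delay $g$ and put
$$\ell(m)=m+g(m)-1,\qquad G(n)=\sum_{m\le n}2^{-g(m)}.$$
Thus $\ell(m)$ tosses precede the announcement of $x_m$. In our story $g=0$ and $G(n)=n$.

The question is whether every $x$ is computable from some $b$ that is on-line random for $x$. As noted in [7, Section 6], on-line randomness is intermediate between ordinary ML-randomness and ML-randomness with oracle $x$. For these two notions the answers are opposite. Every sequence is computable from an ML-random one (Kučera [11], Gács [9]). Only countably many sequences $x$, the $K$-trivial ones, are computable from a sequence that is random with oracle $x$ [10].

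We answer the question for the on-line case.

- If $G$ is unbounded, then for some $x$ every on-line random $b$ misses at least $(1-o(1))\log G(n)$ of the first $n$ bits of $x$, for infinitely many $n$ (Theorem 1).
- For every $x$, some on-line random $b$ misses at most $(1+o(1))\log G(n)$ bits if $G$ is unbounded, and computes $x$ if $G$ is bounded (Theorem 2).
- The critical delay is thus about $\log m$. For sequences that are random with respect to computable measures it is about $\frac12\log m$ (Theorem 3).

Two other classical results are known to fail on-line: van Lambalgen's theorem (Muchnik [12]) and symmetry of information (Bauwens [5]). The work closest to ours, however, concerns oracle use in the Kučera–Gács theorem. We discuss it in the next section.

Logarithms are binary. We write $x[n]$ for the $n$-bit prefix of $x$, $[u]$ for the set of infinite extensions of a string $u$, and $\mu$ for the uniform measure. As in [7], $KS$ is plain complexity and $KR$ is decision complexity. A superscript denotes an oracle. Note that $KS^b(x[n]\mid n)\le KR^b(x[n])+O(1)$, and both sides are bounded if $b$ computes $x$.

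## 2 Strategies and oracle use

We work with pairs $(x,b)$ and with *rectangles* $[u]\times[v]$. A *strategy* chooses each $x_m$ as a function of $b[\ell(m)]$. The upper probability of a finite union of rectangles is its maximal probability over all strategies. An infinite union has upper probability at most $\varepsilon$ if all its finite parts do. Upper probability is subadditive.

This agrees with the definition by cones in [7]. Among the sequences that follow our announcement schedule, a non-empty cone is a rectangle and a rectangle is a finite union of cones. The environment gains nothing by leaving the schedule before it reaches one of these cones.

There is one evident way to obtain an on-line random sequence that computes $x$. It is a variant of [7, Theorem 8(a)].

**Lemma 1.** *If $b$ is ML-random and some algorithm computes $x_m$ from $b[\ell(m)]$ for every $m$, then $b$ is on-line random for $x$.*

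**Proof.** Suppose that an enumerable union of rectangles of upper probability at most $\varepsilon$ contains $(x,b)$. Consider all $b'$ such that, for one of these rectangles $[u]\times[v]$, we have $b'\in[v]$ and the algorithm computes the bits of $u$ from the corresponding prefixes of $b'$. This set is effectively open and contains $b$. Its measure is at most $\varepsilon$, since the algorithm can be extended to a (possibly non-computable) strategy. So an on-line test for $(x,b)$ gives an ordinary test for $b$. $\square$

Reductions of this kind are well understood. Barmpalias and Lewis-Pye [2] proved that if $G$ is bounded, every sequence is computable from an ML-random one with oracle use $m+g(m)$. Barmpalias, Lewis-Pye and Teutsch [3] proved that if $G$ is unbounded, this fails for a comeager set of sequences. The case of constant $g$ is due to Downey and Hirschfeldt [8, Theorem 9.13.2].

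These lower bounds rely on the restricted use. It makes the measure of the oracles that produce a given $m$-bit string an integer multiple of $2^{-m-g(m)}$. Our archivist may look arbitrarily far into $b$, so there is no such integrality, and we need a different argument. By Lemma 1, its conclusion will also imply the lower bound just quoted.

## 3 The request game

The game has four parameters: a non-empty string $u_0$, a length $N>|u_0|$, a number $T>0$, and a rational $\varepsilon\in(0,1)$.

Sceptic makes finitely many *requests* $(y,q)$. Here $y$ is an $N$-bit extension of $u_0$ and $q>0$ is a rational *quota*. The requested strings must strictly increase in lexicographic order. After each request, Coder answers with a clopen set $A_y$ such that $\mu(A_y)\le q$. These sets may overlap.

Sceptic wins if the sum of the quotas is at least $T$ and the set $\bigcup_y[y]\times A_y$ has upper probability at most $\varepsilon$.

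Let $\mathcal F_m$ be the algebra generated by the first $\ell(m)$ tosses. The environment must choose $x[m]$ knowing only an atom of $\mathcal F_m$. So Coder would like to pack his answers for the extensions of an $m$-bit string $u$ evenly into whole atoms.

Sceptic responds by keeping the last small batch of requests above $u$ in doubt. If Coder has left room for this batch in the atoms already in use, she cancels it, and the room is wasted. Otherwise she makes the requests, and the answers either overlap the earlier ones or get diluted in nearly empty atoms. The next lemma expresses this dilemma. Its point is that $f$ is used with weight $\lambda$, but its $p$th moment is charged only with weight $\lambda^{p-1}$.

**Lemma 2.** *Given an integer $p\ge4$, one can effectively find a rational $\lambda\in(0,1)$ and an integer $B\ge1$ with the following property. Let $\mathcal F$ be a finite algebra of events, and let $F,f$ be bounded non-negative random variables with $\mathsf E[f\mid\mathcal F]\le\delta$. Put*
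$$h=\mathsf E[F\mid\mathcal F],\qquad \bar h=\mathsf E[\max(F,f)\mid\mathcal F],\qquad\theta=\lambda^{p-1}.$$
*Then*
$$(1-\lambda)\,\mathsf Eh^p+\lambda\,\mathsf E\bar h^p\le \mathsf EF^p+\theta\,\mathsf Ef^p+B\delta^{p-1}\,\mathsf Ef.$$

**Proof.** Let $p'=p/(p-1)$. By concavity, $\lambda^{p'-1}\le1-(p'-1)(1-\lambda)$. Hence $\lambda^{p'-1}+(1-\lambda)^{p'}<1$ for $\lambda<1$ close to $1$. By continuity, a search finds rationals $0<\lambda<\alpha<1$ such that
$$\alpha^{p'}/\lambda+(1-\alpha)^{p'}<1.$$

Young's inequality $p\,ab\le a^p+(p-1)b^{p'}$ gives
$$p\alpha fh^{p-1}\le\theta f^p+(p-1)\frac{\alpha^{p'}}{\lambda}h^p,$$
$$p(1-\alpha)Fh^{p-1}\le F^p+(p-1)(1-\alpha)^{p'}h^p.$$
Adding these, we get, at the points where $f\ge F$,
$$ph^{p-1}\bigl(F+\alpha(f-F)^+\bigr)\le F^p+\theta f^p+(p-1)h^p.$$
Where $f<F$, the same bound follows directly from Young's inequality. Let $\Delta=\bar h-h=\mathsf E[(f-F)^+\mid\mathcal F]$. Since $h$ is $\mathcal F$-measurable, taking expectations gives
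$$\mathsf Eh^p+\alpha p\,\mathsf E[h^{p-1}\Delta]\le\mathsf EF^p+\theta\,\mathsf Ef^p.\tag{1}$$

Choose a rational $\eta>0$ with $\lambda(1+\eta)^{p-1}\le\alpha$, and an integer $B\ge p(1+1/\eta)^{p-1}$. We have $0\le\Delta\le\delta$. Considering the cases $\delta\le\eta h$ and $\delta>\eta h$ separately, we obtain
$$\lambda(\bar h^p-h^p)\le\lambda p(h+\delta)^{p-1}\Delta\le\alpha ph^{p-1}\Delta+B\delta^{p-1}\Delta.$$
It remains to take expectations and use (1) and $\mathsf E\Delta\le\mathsf Ef$. $\square$

**Lemma 3.** *Assume that $G$ is unbounded. Given $u_0$, $\varepsilon$ and an integer $p\ge4$, one can effectively find positive integers $t$ and $N>|u_0|$ such that*
$$t\ge(1-3/p)\log G(N),\tag{2}$$
*together with a computable winning strategy for Sceptic in the game with $T=2^t$.*

**Proof.** *Parameters.* Take $\lambda,\theta,B$ from Lemma 2 and let $m_0=|u_0|$. For $T=2^t$, define successively:

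- $k$, the least positive integer with $16T\lambda^{(p-3)k}\le\varepsilon^p$;
- $M=8T\lambda^{-k}$ and $\delta=\lambda^k/(4kB)$;
- $C$, the least positive integer with $2^C\ge2^{m_0}M/\delta$, and $J(m)=g(m)+C$;
- $n$, the least integer with $G(n)-G(m_0)\ge2^{C+4}k$, and $N=n+J(n)$.

Let $t\to\infty$ with $u_0,\varepsilon,p$ fixed. Then $k=O(t)$, $\lambda^{-k}=O(T^{1/(p-3)})$, and $2^C=O(t\,T^{1+2/(p-3)})$. Since $g$ is non-decreasing,
$$G(N)\le G(n)+J(n)2^{-g(n)}\le G(m_0)+2^{C+4}k+C+2.$$
So $\log G(N)\le\frac{p-1}{p-3}\,t+O(\log t)$, and (2) holds for all large $t$. We find such a $t$ by search and fix it.

*The tree.* We build a finite tree of strings, each having a *rank*. The root is $u_0$ and has rank $0$. A vertex $u$ of rank less than $k$ and length $m\le n$ has the sons
$$u0,\quad u10,\quad\ldots,\quad u1^{J(m)-1}0,\quad u^*=u1^{J(m)}.$$
The last son is *optional*, and its rank exceeds that of $u$ by one. The other sons are *ordinary* and have the same rank as $u$. All remaining vertices are leaves, and their lengths are at most $N$.

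The sons of $u$ partition $[u]$. So the function $q(u)=M2^{m_0-|u|}$ is additive on the tree, and $q(u_0)=M$. By the choice of $C$, every internal vertex $u$ satisfies
$$q(u^*)\le\delta\,2^{-\ell(|u|)}.\tag{3}$$
Every branch contains at most $k$ optional vertices, so
$$\sum_{u\text{ internal}}q(u^*)\le kM.\tag{4}$$
We also claim that
$$\sum_{u\text{ leaf of rank }k}q(u)\ge M/2.\tag{5}$$

To see this, take a uniformly random extension of $u_0$. For $m_0<m\le n$, let $E_m$ be the event that bit $m$ is $0$ and the next $J(m)$ bits are $1$. Its probability is $2^{-C-1-g(m)}$. So the number $Z$ of these events that occur has mean at least $8k$. Any two of the events are either disjoint or independent, so $\operatorname{Var}Z\le\mathsf EZ$. Chebyshev's inequality gives $\Pr[Z<k]\le4/\mathsf EZ\le1/2$.

Suppose the branch ends in a leaf of rank less than $k$. This leaf is longer than $n$. Every zero in a position $m\in(m_0,n]$ is then the last bit of an internal vertex, and $E_m$ says that the branch goes to the optional son of that vertex. Hence $Z<k$. This proves (5).

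*The strategy.* Sceptic *plays* the root according to the following recursive procedure. Each played vertex $u$ receives a function $f_u$ of the tosses and a number $\tau(u)$, the total quota requested above it.

- At a leaf of rank $k$, she requests $(u0^{N-|u|},q(u))$ and gets an answer $A$. Put $f_u=\mathsf E[\mathbf 1_A\mid\mathcal F_{|u|}]$ and $\tau(u)=q(u)$.
- At any other leaf she does nothing. Put $f_u=0$ and $\tau(u)=0$.
- At an internal vertex she plays the ordinary sons from left to right, and then possibly the optional son. With $w$ ranging over the played sons, put
$$f_u=\mathsf E\bigl[\max_wf_w\bigm|\mathcal F_{|u|}\bigr],\qquad\tau(u)=\sum_w\tau(w).$$

By induction, $0\le f_u\le1$ and $\mathsf Ef_u\le\tau(u)\le q(u)$.

It remains to say when the optional son is played. Define the *score* of a played vertex of rank $z$ by
$$s(u)=\mathsf Ef_u^p-\kappa_z\tau(u),\qquad\kappa_z=2(\theta/\lambda)^{k-z}.$$
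Define also a *target* $S(u)$, which does not depend on Coder's answers. It is $-q(u)$ at the leaves of rank $k$ and $0$ at the other leaves. At internal vertices,
$$S(u)=\sum_{w\text{ ordinary}}S(w)+\theta S(u^*)+B\delta^{p-1}q(u^*).$$
After playing the ordinary sons of $u$, Sceptic computes the score $s^-$ that $u$ would have if she stopped there. She plays $u^*$ if and only if $s^->S(u)$. All these numbers are rational, so the strategy is computable.

*Every played vertex satisfies $s(u)\le S(u)$.* At a leaf of rank $k$ we have $s(u)\le q(u)-2q(u)=S(u)$. At the other leaves both sides vanish. If Sceptic skips the optional son, the claim holds by her rule.

Suppose she plays it. Apply Lemma 2 with $\mathcal F=\mathcal F_{|u|}$, with $f=f_{u^*}$, and with $F$ the maximum of $f_w$ over the ordinary sons. The atoms of $\mathcal F$ have measure $2^{-\ell(|u|)}$, so (3) gives $\mathsf E[f\mid\mathcal F]\le\delta$. Using $F^p\le\sum_wf_w^p$, the identity $\lambda\kappa_z=\theta\kappa_{z+1}$, and the induction hypothesis, we get
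$$(1-\lambda)s^-+\lambda s(u)\le\sum_{w\text{ ordinary}}s(w)+\theta s(u^*)+B\delta^{p-1}q(u^*)\le S(u).$$
Since $s^->S(u)$, it follows that $s(u)\le S(u)$.

*Sceptic wins.* Unfolding the definition of $S$ and using (4), (5) and the choice of $\delta$, we find
$$\mathsf Ef_{u_0}^p-\kappa_0\tau(u_0)\le S(u_0)\le-\tfrac12\theta^kM+B\delta^{p-1}kM\le-\tfrac14\theta^kM.$$
This has two consequences:
$$\tau(u_0)\ge\frac{\theta^kM}{4\kappa_0}=T,\qquad \mathsf Ef_{u_0}^p\le\kappa_0M=16T\lambda^{(p-3)k}\le\varepsilon^p.$$
The first says that the total quota is large enough.

Now let $W=\bigcup_y[y]\times A_y$ and fix any strategy of the environment. The indicator $I_u$ of the event $x\in[u]$ is $\mathcal F_{|u|}$-measurable. We show by induction that every played vertex satisfies
$$\Pr\bigl[x\in[u],\ (x,b)\in W\bigr]\le\mathsf E[I_uf_u].$$
For leaves this follows from the definition of $f_u$. For an internal vertex, the left-hand side is at most
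$$\sum_w\mathsf E[I_wf_w]\le\mathsf E\bigl[I_u\max_wf_w\bigr]=\mathsf E[I_uf_u],$$
where $w$ ranges over the played sons. At the root we obtain $\Pr[W]\le\mathsf Ef_{u_0}\le(\mathsf Ef_{u_0}^p)^{1/p}\le\varepsilon$. $\square$

## 4 Failure of the Kučera–Gács theorem

**Theorem 1.** *Assume that $G$ is unbounded. There is a sequence $x$ such that every $b$ that is on-line random for $x$ satisfies*
$$\limsup_{n\to\infty}\frac{KS^b(x[n]\mid n)}{\log G(n)}\ge1.$$
*In particular, no such $b$ computes $x$. The sequences $x$ with this property form a comeager set, and for one of them the real number $0.x$ is lower semicomputable.*

**Proof.** For every $i\ge1$ and every non-empty string $u$, run the strategy of Lemma 3 with $u_0=u$, $p=i+3$ and $\varepsilon=2^{-i-2|u|}$. Let $t$ and $N$ be the parameters of this *run* $(i,u)$. For an $N$-bit string $y$, put
$$H_y=\{b: KS^b(y\mid N)<t\}.$$
These sets are uniformly effectively open. Every $b$ belongs to fewer than $2^t$ of them, so $\sum_y\mu(H_y)<T$.

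We act as Coder. On a request $(y,q)$, we enumerate $H_y$ as an increasing sequence of clopen sets $A$, starting with the empty set. As long as $\mu(A)\le q$, we put $[y]\times A$ into a set $W_{i,u}$. If the measure ever exceeds $q$, we answer with the last approximation of measure at most $q$ and proceed to the next request.

A request is answered only if $\mu(H_y)>q$. In a completed game the quotas add up to at least $T$, so the game is never completed. Thus the run has a last request $y(i,u)$, which is never answered, and
$$[y(i,u)]\times H_{y(i,u)}\subset W_{i,u}.\tag{6}$$

At any moment we could complete the game by answering the pending request with the current approximation and all later requests with the empty set. Since Sceptic's strategy wins, every finite part of $W_{i,u}$ has upper probability at most $2^{-i-2|u|}$. Therefore the enumerable union
$$V_c=\bigcup_{i>c}\ \bigcup_uW_{i,u}$$
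has upper probability at most $2^{-c}$, and $\bigcap_cV_c$ is on-line effectively null.

Call $x$ *hard* if for every $i$ it extends some $y(i,u)$ with $|u|\ge i$. For each $i$ this condition defines a dense open set, so the hard sequences form a comeager set. Let $x$ be hard and let $b$ be on-line random for $x$. Then $(x,b)\notin V_c$ for some $c$. For every $i>c$, (6) and (2) give a length $N>i$ such that
$$KS^b(x[N]\mid N)\ge\Bigl(1-\frac3{i+3}\Bigr)\log G(N).$$
This is the required bound.

Finally, let $v_0=0$ and $v_i=y(i,v_{i-1})$. The limit $x$ of these strings is hard. Define approximations $v_i^s$ by the same recursion, using the latest request made by time $s$ in each run (or its first request, if none has been made yet). For fixed $i$ they stabilize at $v_i$. At the first $i$ with $v_i^s\ne v_i$, the string $v_i^s$ is an earlier request of the same run, so it is lexicographically smaller than $v_i$. Hence the rationals $0.v_s^s$ converge to $0.x$ and never exceed it. $\square$

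**Remarks. 1.** Apply the theorem to the delay $g+1$ and use Lemma 1. We recover the comeager lower bound of [3] for oracle use $m+g(m)$. Theorem 1 goes further in two ways: the reduction is unrestricted, and even $(1-\gamma)\log G(n)$ bits of advice for each $n$ do not suffice, for any fixed $\gamma>0$.

**2.** Barmpalias and Liu [4] recently constructed a sequence that is not $rK$-reducible to any ML-random sequence. That is, $KS(x[n]\mid b[n])$ is unbounded for every ML-random $b$. The obstruction in Theorem 1 is different. Our lower semicomputable $x$ is Solovay reducible to Chaitin's $\Omega$, so $KS(x[n]\mid\Omega[n])=O(1)$ (see [8, Chapter 9]). Nevertheless, for $g=0$, every on-line random oracle misses at least $(1-o(1))\log n$ bits of $x[n]$ infinitely often.

## 5 A matching upper bound

For the upper bound we adapt the allocation method of [2] (see also Shen's exposition [13]). The new feature is that some announced bits are left unencoded, while the test may still use them. This is where upper probability enters. The case of bounded $G$ is essentially the theorem of [2] combined with Lemma 1.

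**Theorem 2.** *For every $x$ there is a sequence $b$, on-line random for $x$, with the following property. If $G$ is bounded, then $b$ computes $x$. If $G$ is unbounded, then for all large $n$*
$$KR^b(x[n])\le\log G(n)+2\log\log G(n)+O(1).$$

**Proof.** We choose a decidable set $D$ of positions that will not be encoded. Let $d(n)=|D\cap\{1,\ldots,n\}|$.

If $G$ is bounded, let $D$ be empty. Otherwise choose $D$ so that $d(n)=\log G(n)+2\log\log G(n)+O(1)$ for large $n$. This is possible because the increments of $\log G+2\log\log G$ tend to zero. In both cases $\sum_m2^{-g(m)-d(m)}$ converges. Indeed, in the second case the terms with $2^j\le G(m)<2^{j+1}$ contribute $O(1/j^2)$. Fix $m_0\ge1$ such that
$$\sum_{m>m_0}2^{m-d(m)-\ell(m)}\le1/3,\tag{7}$$
and let $u_0=x[m_0]$. Let $W$ be an enumerable union of rectangles, of upper probability at most $1/3$, that contains all pairs that are not on-line random.

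*The allocation.* For every extension $u$ of $u_0$ we enumerate a list $L(u)$ of strings of length $\ell(|u|)$, called the *codes* of $u$. The list $L(u_0)$ consists of all strings of length $\ell(m_0)$. The other lists are initially empty.

Let $w$ be a one-bit extension of $u$. To *supply* $w$, add to $L(w)$ a new string of length $\ell(|w|)$ that extends a code of $u$. If $|w|\notin D$, this string must also be absent from the list of the brother of $w$. If no suitable string exists, first supply $u$, and then use an extension of its new code. An attempt to supply $u_0$ is a *failure*.

A code $v$ of $u$ is *spoiled* once $[u]\times[v]$ is contained in a rectangle already enumerated into $W$. While enumerating $W$, we visit each proper extension of $u_0$ infinitely often and supply it whenever it has no unspoiled code.

*No failure occurs.* Suppose one does, and freeze the lists. For $u\ne u_0$ with a non-empty list, let $L'(u)$ be $L(u)$ without its most recent code. Let $L'(u_0)=L(u_0)$. Consider the reason why the most recent code was added (for $u_0$, the reason for the failure). There are two cases.

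(a) All codes in $L'(u)$ were spoiled.

(b) A son $w$ found no suitable string. Then every string of length $\ell(|w|)$ that extends a code in $L'(u)$ belongs to $L(w)$ if $|w|\in D$, and to $L(u0)\cup L(u1)$ if $|w|\notin D$.

We select a finite subtree, starting from $u_0$. At a selected vertex of type (b), select only $w$ if $|w|\in D$, and select both sons otherwise. At most $2^{m-d(m)}$ vertices of length $m$ are selected.

Consider an environment that first announces $u_0$ and then descends this subtree. While it is at a vertex $u$ of type (b) with $b[\ell(|u|)]\in L'(u)$, it moves to the selected son whose list contains $b[\ell(|u|+1)]$. Otherwise it ends the descent and announces zeros. This is a legal strategy.

When the descent ends at $u$, the string $b[\ell(|u|)]$ is either the most recent code of $u$ or a spoiled code. The first event has probability at most $1/3$ by (7). The second implies that the play is in $W$, so it also has probability at most $1/3$. This is a contradiction.

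*The sequence $b$.* Every list is finite and is visited infinitely often, so every $x[m]$ with $m>m_0$ has a code that is never spoiled. The corresponding prefixes of such a code are never-spoiled codes of the prefixes of $x[m]$. By König's lemma there is a $b$ such that $b[\ell(m)]$ is a never-spoiled code of $x[m]$ for all $m\ge m_0$. Then $(x,b)\notin W$, so $b$ is on-line random for $x$.

Let $m>m_0$ and $m\notin D$. Knowing $u=x[m-1]$, we find $x_m$ by waiting until $b[\ell(m)]$ appears in one of the disjoint lists $L(u0)$ and $L(u1)$. So a program with oracle $b$ that contains $u_0$ and the first $d(n)$ unencoded bits computes each of $x_1,\ldots,x_n$. Its length is $d(n)+O(1)$. If $D$ is empty, one program computes all of $x$. $\square$

Thus the constant $1$ in Theorem 1 cannot be increased. We also get a complete answer to our question.

**Corollary.** *Every $x$ is computable from a sequence that is on-line random for $x$ with delay $g$ if and only if $\sum_m2^{-g(m)}<\infty$.*

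## 6 Computable sources

If $x$ is ML-random, no delay is needed: take $b_m=x_{m+1}$ and apply Lemma 1. What if $x$ is random with respect to some other computable measure? It turns out that a delay is needed again, but only half as much as for arbitrary sequences.

**Theorem 3.** *The following conditions on a delay $g$ are equivalent.*

(a) $\sum_m4^{-g(m)}<\infty$.

(b) *For every $x$ that is ML-random with respect to some computable measure, there are an ML-random $b$ and an algorithm that computes each $x_m$ from $b[\ell(m)]$.*

(c) *Every $x$ that is ML-random with respect to some computable measure is computable from a sequence that is on-line random for $x$.*

We use three standard facts (see [8, 14]).

- A sequence $x$ is random with respect to a computable measure $\nu$ if and only if the a priori probability of $x[n]$ is $O(\nu(x[n]))$. This is the Levin–Schnorr theorem.
- Every computable measure is dominated, up to a constant factor, by a measure whose values on strings are positive rationals that can be computed exactly.
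- If a total computable map sends $\mu$ to $\rho$, then every $\rho$-random sequence is the image of an ML-random one.

Following the terminology of [3], call a probability measure $\rho$ *granular* if $\rho(u)$ is a multiple of $2^{-\ell(|u|)}$ for every non-empty $u$. Under any strategy the distribution of $x$ is granular. Conversely, a computable granular measure is produced by a computable strategy: divide the atoms of $\mathcal F_{|u|+1}$ on which $u$ is announced between $u0$ and $u1$ in the required proportion.

The idea behind (c) $\Rightarrow$ (a), a random source whose bias is too small for a gambler with a minimal wager, comes from Bienvenu, Stephan and Teutsch [6].

**Proof.** (a) $\Rightarrow$ (b). Let $x$ be $\nu$-random. We may assume that $\nu$ has exactly computable positive rational values. We may also assume that $\nu(x[n])\to0$, since otherwise $x$ is computable. By the Levin–Schnorr theorem there is an integer $c$ such that all prefixes $u$ of $x$ satisfy $\nu(u)\ge2^{-|u|}/c$. Call strings with this property *heavy*.

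For a non-empty string $u_0$, define a computable granular measure $\rho$ concentrated on $[u_0]$ as follows. At each extension $u$ of $u_0$, the son $w$ of smaller $\nu$-measure (the left one in case of a tie) gets $\rho(u)\nu(w)/\nu(u)$, rounded down to a multiple of $2^{-\ell(|w|)}$. The other son gets the rest.

Put $R=\rho/\nu$. For a heavy son $w$ of $u$,
$$|R(w)-R(u)|\le2^{-\ell(|w|)}/\nu(w)\le2c\,2^{-g(|w|)}.$$
If $w$ is the only heavy son, then $R(w)\ge R(u)$.

Along a path starting at $u_0$, let $Y$ be the sum of the increments of $R$ at vertices with two heavy sons. Under $\nu$ conditioned on $[u_0]$, this is a martingale with second moments at most $K=4c^2\sum_m4^{-g(m)}$. Since $R(u_0)=1/\nu(u_0)$, Kolmogorov's inequality shows that $Y$ ever falls below $-R(u_0)/2$ with conditional probability at most $4K\nu(u_0)^2$.

For $j\ge1$, take the union of these events over all minimal strings $u_0$ with $\nu(u_0)\le2^{-j}$. We get uniformly effectively open sets of $\nu$-measure at most $4K4^{-j}$, and $x$ avoids one of them. Take the corresponding prefix $u_0$ of $x$ and its measure $\rho$. All prefixes of $x$ are heavy, so $R\ge R(u_0)+Y\ge R(u_0)/2$ along $x$. By the Levin–Schnorr theorem, $x$ is $\rho$-random. Hence it is the image of an ML-random $b$ under a computable strategy that produces $\rho$.

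(b) $\Rightarrow$ (c) is Lemma 1.

(c) $\Rightarrow$ (a). Assume that $\sum4^{-g(m)}=\infty$. Split the positive integers into consecutive blocks so that the sum of $4^{-g(m)}$ over the $j$th block is at least $j^2$. Put $\varepsilon_m=2^{-g(m)}/j$ on that block. Then $\varepsilon_m=o(2^{-g(m)})$ and $\sum\varepsilon_m^2=\infty$.

Define a computable measure $\nu(u)=2^{-|u|}\varphi(u)$, where $\varphi$ equals $1$ on the empty string and
$$\varphi(u0)=\varphi(u)+e(u),\quad\varphi(u1)=\varphi(u)-e(u),\quad e(u)=\min\bigl(\varepsilon_{|u|+1},\varphi(u)/2\bigr).$$
Let $x$ be distributed according to $\nu$. Write $\varphi_m=\varphi(x[m])$ and $\beta_m=e(x[m-1])/\varphi_{m-1}\le1/2$. The non-negative martingale $1/\varphi_m$ is almost surely bounded. So, almost surely, $\varphi_m-\varphi_{m-1}=\pm\varepsilon_m$ for all large $m$.

We claim that $\sum\beta_m^2=\infty$ almost surely. The ratio $\varphi_m/\varphi_{m-1}$ equals $1\pm\beta_m$ with conditional probabilities $(1\pm\beta_m)/2$. So the increments of $\log\varphi_m$ have conditional mean and variance $O(\beta_m^2)$. On the event $\sum\beta_m^2<\infty$, the sequence $\log\varphi_m$ therefore converges almost surely to a finite limit. But then $\beta_m/\varepsilon_m$ has a positive limit, which contradicts $\sum\varepsilon_m^2=\infty$.

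Let $\rho$ be any granular measure, and put $R_m=\rho(x[m])/\nu(x[m])$. This is a non-negative martingale. Almost surely it converges, and $\sum(R_m-R_{m-1})^2<\infty$ by Austin's theorem [1]. With $r_m=2^m\rho(x[m])$, we have
$$(R_m-R_{m-1})\varphi_m=(r_m-r_{m-1})-R_{m-1}(\varphi_m-\varphi_{m-1}).$$
For large $m$, the first term on the right is a multiple of $2^{1-g(m)}$, and the second has absolute value $R_{m-1}\varepsilon_m\le2^{-g(m)}$. Therefore
$$|R_m-R_{m-1}|\ge R_{m-1}\varepsilon_m/\varphi_m\ge\tfrac23R_{m-1}\beta_m.$$
As $\sum\beta_m^2=\infty$, we conclude that $R_m\to0$ almost surely.

Fix a positive integer $c$. For every granular $\rho$, the numbers
$$\Gamma_n(\rho)=\sum_{|u|=n}\min\bigl(\rho(u),c\nu(u)\bigr)=\mathsf E\min(R_n,c)$$
are non-increasing in $n$ and tend to zero. The granular measures form a compact set on which each $\Gamma_n$ is continuous. By Dini's theorem, $\max_\rho\Gamma_n(\rho)\to0$. This maximum is computable, since there are only finitely many granular distributions on $n$-bit strings. So, given $\varepsilon>0$, we can find an $n$ for which it is at most $\varepsilon$.

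Let $\Phi$ be an oracle machine, and let $H_u$ be the set of oracles with which its output starts with $u$. For each $n$-bit $u$, enumerate $H_u$ as long as the measure stays at most $c\nu(u)$, and call the result $A_u$. Under a strategy with distribution $\rho$, the set $\bigcup_u[u]\times A_u$ has probability at most $\Gamma_n(\rho)\le\varepsilon$. Hence
$$\{(x,b):\ \Phi^b=x\text{ and }\mu(H_{x[n]})\le c\nu(x[n])\text{ for all }n\}$$
is on-line effectively null.

The function $u\mapsto\mu(H_u)$ is a lower semicomputable semimeasure. So, by the Levin–Schnorr theorem, every $\nu$-random $x$ satisfies the second condition for some $c$. Thus no $\nu$-random $x$ is computable from a sequence that is on-line random for it, and (c) fails. $\square$

**Remark.** For $g(m)=\lceil\gamma\log m\rceil$, all sequences can be coded if and only if $\gamma>1$, and all sequences that are random for computable measures can be coded if and only if $\gamma>1/2$. So for $1/2<\gamma\le1$ the examples of Theorem 1 exist, but none of them is random with respect to a computable measure.

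## References

1. Austin, D. G., A sample function property of martingales, *Annals of Mathematical Statistics*, **37**, 1396–1397 (1966).
2. Barmpalias, G., and Lewis-Pye, A., Optimal redundancy in computations from random oracles, *Journal of Computer and System Sciences*, **92**, 1–8 (2018).
3. Barmpalias, G., Lewis-Pye, A., and Teutsch, J., Lower bounds on the redundancy in computations from random oracles via betting strategies with restricted wagers, *Information and Computation*, **251**, 287–300 (2016).
4. Barmpalias, G., and Liu, L., *Martin-Löf randomness and rK-reducibility*, arXiv:2610.39174 (2026).
5. Bauwens, B., Asymmetry of the Kolmogorov complexity of online predicting odd and even bits, *STACS 2014*; arXiv:1307.4007.
6. Bienvenu, L., Stephan, F., and Teutsch, J., How powerful are integer-valued martingales? *Theory of Computing Systems*, **51**, 330–351 (2012).
7. Chernov, A., Shen, A., Vereshchagin, N., and Vovk, V., On-line probability, complexity and randomness, *ALT 2008*, 138–153.
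8. Downey, R., and Hirschfeldt, D., *Algorithmic Randomness and Complexity*, Springer, 2010.
9. Gács, P., Every sequence is reducible to a random one, *Information and Control*, **70**, 186–192 (1986).
10. Hirschfeldt, D., Nies, A., and Stephan, F., Using random sets as oracles, *Journal of the London Mathematical Society*, **75**, 610–622 (2007).
11. Kučera, A., Measure, $\Pi^0_1$-classes and complete extensions of PA, *Lecture Notes in Mathematics*, **1141**, 245–259 (1985).
12. Muchnik, An. A., Algorithmic randomness and splitting of supermartingales, *Problems of Information Transmission*, **45**(1), 54–64 (2009).
13. Shen, A., *The Kraft–Barmpalias–Lewis-Pye lemma revisited*, arXiv:2304.04852 (2023).
14. Shen, A., Uspensky, V. A., and Vereshchagin, N., *Kolmogorov Complexity and Algorithmic Randomness*, American Mathematical Society, 2017.
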